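# An asynchronous cooperative conjugate gradient method that needs no barriers and wastes no products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cooperative conjugate gradient method (cCG) solves a symmetric positive definite system $Ax=b$ of size $n$ with $p$ agents, all of which wait for the slowest at every iteration. This paper shows that the waiting is unnecessary. An asynchronous method is given that accepts matrix-vector products in any order, stores $O(p)$ vectors, and keeps its estimate optimal over all directions returned so far. Its error obeys the classical CG bound, with the iteration count replaced by the length of the longest chain of non-overlapping products, less one. This rate is optimal. Generically, the method also keeps pace with cCG, and terminates after $n$ products in total, whichever agents computed them. Finally, the Krylov spaces obtainable from a given pattern of delays are shown to be limited by its Greene–Kleitman partition, and this limit can be approached without knowing the delays. All results concern exact arithmetic.

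## 1 Introduction

When several agents share a computation, the time spent waiting can exceed the time spent calculating. Fixed-point iterations have long been run without waiting [3], and momentum methods have followed [4]. Conjugate gradient (CG) methods have resisted this treatment, because their short recurrences rely on the directions being produced in a fixed order.

Bhaya, Bliman, Niedu and Pazos [1] proposed letting each of $p$ threads work on the whole system $Ax=b$ and share its directions with the others. Their cooperative method, cCG, is block CG [2] with equal right-hand sides, and it generically ends after about $n/p$ iterations. They count synchronization among the drawbacks of conventional parallelism, yet cCG has two barriers per iteration. One slow thread delays all the others, and one failed thread stops them.

Since every agent holds the whole problem, it is natural to ask whether cooperation requires waiting at all. Can products that arrive in an arbitrary order all be used, while short recurrences, the accelerated rate and finite termination are retained? We show that they can. The rule is simple: an agent that returns a product is handed the current residual.

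Several lines of work give part of this. Ruhe's band Lanczos method [5] treats one vector at a time, but in cyclic order. Pipelined block CG [6] overlaps communication with computation, but each iteration needs the whole block product. Block GMRES with inexact breakdowns [7] postpones some directions, using long recurrences. In optimization, the depth of the dependency graph is known to limit methods with delayed gradients, and the accelerated rate is recovered by idling or discarding stale work [9, 10]. That gives up the $p$-fold gain in termination time. Block Wiedemann tolerates sequences of unequal length [11], but produces no approximate solutions along the way. To our knowledge, no earlier method combines the properties proved here.

Section 2 recalls the synchronous results. Section 3 states and analyzes the asynchronous method, first for two agents and then in general. Section 4 counts operations. Section 5 determines what a given pattern of delays can deliver, and Section 6 concludes.

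**Notation.** The eigenvalues of $A$ are $0<\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. We put
$$x^*=A^{-1}b,\qquad f(x)=\tfrac12x^TAx-b^Tx,\qquad \varrho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Minimizing $f$ is equivalent to minimizing $\|x-x^*\|_A$, where $\|x\|_A^2=x^TAx$. The span of the columns of $V_0,\dots,V_k$ is written $\operatorname{span}[V_i]_0^k$, and $e_j$ is a canonical basis vector.

## 2 The Cooperative Conjugate Gradient Method

Given estimates $X_0\in\mathbb R^{n\times p}$, cCG sets $D_0=R_0$ and iterates
$$R_k=AX_k-b\mathbf 1^T,\qquad X_{k+1}=X_k+D_k\alpha_k^T,\qquad D_{k+1}=R_{k+1}+D_k\beta_k^T .$$
Both $p\times p$ gains involve $(D_k^TAD_k)^{-1}$, so no agent can proceed before all $p$ products are available. The case $p=1$ is CG. We shall use the following known facts.

**Theorem 1 (Properties of cCG and CG [1, 2, 12]).**

- *If $D_0,\dots,D_{k-1}$ have full rank, then $X_ke_j$ minimizes $f$ on $X_0e_j+\operatorname{span}[A^iR_0]_0^{k-1}$.*
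- *For $0\le m\le k$ and $m<n$, the CG iterates satisfy*
$$\|x_k-x^*\|_A\le2\varrho(\lambda_{n-m}/\lambda_1)^{k-m}\|x_0-x^*\|_A. \tag{1}$$
- *For every $k\ge1$ and $\kappa>1$, there are a system of size $k+1$ with condition number $\kappa$ and a point $x_0\ne x^*$ for which CG gives $\|x_k-x^*\|_A\ge\varrho(\kappa)^k\|x_0-x^*\|_A$.*

## 3 Statement and Analysis of the Asynchronous Method

Each agent repeatedly receives a vector, multiplies it by $A$, and returns the result. The processing of a result is called a *commit*. Commits are executed one at a time, and each ends by handing a new vector to the same agent.

The *schedule* is the sequence $j_1,j_2,\dots$ of committing agents. It is arbitrary and unknown in advance, and agents may stop forever. Let $\sigma(t)$ be the previous commit of agent $j_t$, or $0$ if there is none. Write
$$s\prec t\quad\Longleftrightarrow\quad s\le\sigma(t).$$
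This says that product $s$ was committed before product $t$ began, and it defines a partial order. The *depth* $L_t$ is the size of a longest chain in $\{1,\dots,t\}$.

The commits of one agent form a chain, so $L_t\ge t/p$. The depth can be much larger. If each agent in turn commits $m$ times, it equals $p(m-1)+1$, although no agent has computed more than $m$ products.

The agents share one estimate. Choose $x_0$ and a matrix $R_0\in\mathbb R^{n\times p}$ whose first column is $r_0=Ax_0-b$. The other columns may be the residuals of other estimates, as in cCG, or arbitrary vectors. Agent $j$ initially holds $R_0e_j$, and we put $j_0=1$. The method is defined by
$$v_t=\begin{cases}R_0e_{j_t},&\sigma(t)=0,\\ r_{\sigma(t)},&\sigma(t)>0,\end{cases}\qquad \mathcal K_t=\operatorname{span}[v_s]_1^t,\qquad x_t=\operatorname*{arg\,min}_{x_0+\mathcal K_t}f,\qquad r_t=Ax_t-b. \tag{2}$$
Thus $r_t\perp\mathcal K_t$, and $r_t$ is handed to agent $j_t$.

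Commit $t$ is *effective* if $x_t\ne x_{t-1}$, that is, if $v_t^Tr_{t-1}\ne0$. We denote by $P_t$ the $A$-orthogonal projector with kernel $\mathcal K_t$. The first task is to compute (2) without storing $\mathcal K_t$.

### 3.1 The two-agent case

Let $p=2$. For this illustration, suppose that both agents have already committed and that all commits are effective.

**• Descent step.** At commit $t$, the estimate moves to the minimum of $f$ along $P_{t-1}v_t$. The direction held by the other agent is then made conjugate to this one. The corresponding correction to its unfinished product is a multiple of a known vector, and can be added when that product arrives.

**• Orthogonalization step.** The new residual must be made conjugate to all of $\mathcal K_t$. Put $s_l=x_l-x_{l-1}$ and $z_l=s_l/(s_l^TAs_l)$. The steps are mutually conjugate and $As_l=r_l-r_{l-1}$, so
$$P_tr_t=r_t-\sum_{l=1}^t z_l\,(r_l-r_{l-1})^Tr_t .$$
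Every earlier residual lies in $\mathcal K_t$, except possibly the residual $r_a$ still held by the other agent. Hence
$$P_tr_t=r_t-(r_t^Tr_t)z_t-(r_a^Tr_t)(z_a-z_{a+1}).$$
The first two terms are the CG recurrence. The delayed agent adds one term, however long it has been delayed.

### 3.2 Asynchronous cCG algorithm: the general case

Algorithm 1 treats any $p$, and does not require commits to be effective. It keeps an orthonormal basis $Q$ of the directions that are known but not yet used, in the spirit of [7, 8].

---

**Algorithm 1: asynchronous cooperative conjugate gradient (acCG)**

*Initialization.* Set $x:=x_0$ and $r:=r_0$. Let $Q$ be an orthonormal basis of $\operatorname{span}R_0$, and set $D:=Q$. For each $i$, set $u_i:=d_i:=R_0e_i$ and $h_i:=0$, and let agent $i$ begin computing $Au_i$.

*Commit*, when agent $j$ returns $Au_j$:

1. Set $d:=d_j$ and $w:=Au_j+h_j$. If $d=0$, go to line 7.
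2. Set $\alpha:=-r^Td/w^Td$, then $x\gets x+\alpha d$ and $r\gets r+\alpha w$. Stop if $r=0$.
3. Set $y:=w-QQ^Tw$. If $y\ne0$, append the column $y/\|y\|$ to both $Q$ and $D$.
4. Let $\Omega$ be an orthonormal basis of $(Q^Td)^\perp$, obtained from one Householder reflection. Set $Q\gets Q\Omega$ and $D\gets D\Omega$.
5. Set $D\gets D-d\,(w^TD)/w^Td$.
6. For each $i\ne j$, set $\beta:=-w^Td_i/w^Td$, then $d_i\gets d_i+\beta d$ and $h_i\gets h_i+\beta w$.
7. Set $u_j:=d_j:=DQ^Tr$ and $h_j:=0$. Agent $j$ begins computing $Au_j$.

---

**Theorem 2 (Properties of acCG).** *The following hold for every $A$, $R_0$ and schedule.*

1. *Algorithm 1 is well defined, computes the iterates (2), and stores $6p+O(1)$ vectors.*

2. *Let $L=L_t$. For $0\le m<\min(L,n)$,*
$$\|x_t-x^*\|_A\le2\varrho(\lambda_{n-m}/\lambda_1)^{L-1-m}\|x_0-x^*\|_A. \tag{3}$$

3. *Suppose that commits $t_0+1,\dots,t$ are effective, and let $J=\{j_{t_0},\dots,j_t\}$. Suppose that these commits can be cut into $k$ consecutive windows, each containing a commit by every agent of $J$. Then*
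$$\mathcal K_t\supset\mathcal K_{t_0}+\operatorname{span}[(AP_{t_0})^iV]_0^{k-1}, \tag{4}$$
*where the columns of $V$ are the vectors of (2) held by the agents of $J$ just after commit $t_0$.*

The second point needs no bound on the delays. Its proof shows that the errors along a chain are exactly those of CG on a smaller matrix, whose eigenvalues interlace those of $A$.

In the third point, take $t_0=0$ and $J=\{1,\dots,p\}$. Then $AP_0=A$, and $x_t$ is at least as accurate as the first agent of cCG after $k$ iterations. An iteration of cCG lasts long enough for every agent to finish a product. Hence, if only the time for products is counted, acCG keeps pace with cCG on the same processors. For $t_0>0$, (4) says that if some agents fail, the survivors continue to build a block Krylov space for the deflated matrix $AP_{t_0}$.

*Proof of Theorem 2.*

**• [Recurrences.]** Let $\mathcal V_t=\operatorname{span}R_0+A\mathcal K_t$. Since $r_s\in r_0+A\mathcal K_s$, every vector handed out up to commit $t$ lies in $\mathcal V_t$. In particular $\mathcal K_{t+1}\subset\mathcal V_t$. We prove by induction that, after commit $t$:

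- (a) $x=x_t$ and $r=r_t$;
- (b) $Q$ is an orthonormal basis of $\mathcal V_t\cap\mathcal K_t^\perp$, and $D=P_tQ$;
- (c) if agent $i$ holds the vector $v$ in (2), then $d_i=P_tv$ and $Ad_i=Au_i+h_i$.

These hold for $t=0$. At commit $t+1$, property (c) gives $d=P_tv_{t+1}$ and $w=Ad$. If $d=0$, the spaces and the estimate do not change, and only line 7 needs checking.

Suppose $d\ne0$. Then $w^Td>0$, $w\perp\mathcal K_t$, and
$$\mathcal K_{t+1}=\mathcal K_t+\mathbb Rd,\qquad \mathcal V_{t+1}=\mathcal V_t+\mathbb Rw,\qquad P_{t+1}=\Big(I-\frac{dw^T}{w^Td}\Big)P_t. \tag{5}$$
Line 2 makes $r$ orthogonal to $d$ and leaves it orthogonal to $\mathcal K_t$. This proves (a).

In line 3, $y$ is orthogonal to $\mathcal K_t$ and to $Q$, hence to $\mathcal V_t$. Since $A\mathcal K_t\subset\mathcal V_t$, the vector $y$ is also conjugate to $\mathcal K_t$, so $P_ty=y$. After this line, $Q$ is therefore an orthonormal basis of $\mathcal V_{t+1}\cap\mathcal K_t^\perp$, and $D=P_tQ$ still holds.

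We have $Q^Td\ne0$, because $d\in\mathcal V_t\setminus\mathcal K_t$. Line 4 thus produces an orthonormal basis of $\mathcal V_{t+1}\cap\mathcal K_{t+1}^\perp$. By (5), lines 5 and 6 establish (b), and (c) for $i\ne j$.

Finally, $r\in\mathcal V_{t+1}\cap\mathcal K_{t+1}^\perp$, so $DQ^Tr=P_{t+1}r$. Line 7 therefore establishes (c) for $i=j$.

Since $\dim\mathcal V_t\le p+\dim\mathcal K_t$, the matrices $Q$ and $D$ have at most $p$ columns between commits. Each agent needs $u_i$, $d_i$, $h_i$ and room for its product. This gives the storage count.

**• [Rate.]** We may assume $r_t\ne0$, so that all earlier residuals are nonzero. Take a chain $t_1\prec\dots\prec t_L$ in $\{1,\dots,t\}$. Put $a_h=\sigma(t_{h+1})$ for $h<L$, and $a_L=t$. For $h<L$ we have $1\le a_h<t_{h+1}\le a_{h+1}$, and so
$$r_{a_h}=v_{t_{h+1}}\in\mathcal K_{a_{h+1}} .$$
Consequently $r_{a_1},\dots,r_{a_L}$ are mutually orthogonal. Let $Z$ have these vectors, normalized, as its columns, and define
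$$\hat A=(Z^TA^{-1}Z)^{-1},\qquad \hat r_h=Z^Tr_{a_h},\qquad y_h=\hat A^{-1}\hat r_h .$$
The vector $\hat r_h$ is a nonzero multiple of $e_h\in\mathbb R^L$. Cauchy interlacing for $A^{-1}$ gives
$$\lambda_i\le\lambda_i(\hat A)\le\lambda_{i+n-L}. \tag{6}$$
For $g\le h$, the difference $x_{a_g}-x_{a_h}$ lies in $\mathcal K_{a_h}$, and hence
$$\hat r_h^Ty_g=r_{a_h}^T(x_{a_g}-x^*)=\|x_{a_h}-x^*\|_A^2. \tag{7}$$

Let $\mathcal R_h=\operatorname{span}[\hat r_i]_1^h$. By (7), $y_h-y_1$ is orthogonal to $\hat r_h,\dots,\hat r_L$, so it lies in $\mathcal R_{h-1}$. Also $\hat Ay_h\perp\mathcal R_{h-1}$. Thus $y_h$ minimizes $\|y\|_{\hat A}$ on $y_1+\mathcal R_{h-1}$.

Moreover $\hat r_h\in\hat r_1+\hat A\mathcal R_{h-1}$. Induction and a dimension count give $\mathcal R_h=\operatorname{span}[\hat A^i\hat r_1]_0^{h-1}$. Therefore $y_h$ is the result of $h-1$ CG steps for $\hat Ay=0$, started at $y_1$.

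By (7), $\|y_h\|_{\hat A}=\|x_{a_h}-x^*\|_A$. Inequality (3) now follows from (1), (6) and $f(x_{a_1})\le f(x_0)$.

**• [Comparison with cCG.]** For $t_0\le s\le t$, the space $P_{t_0}\mathcal K_s$ is spanned by the directions $d$ used at commits $t_0+1,\dots,s$. At an effective commit $l$, the vector $Ad$ is a multiple of $r_l-r_{l-1}$. Hence
$$AP_{t_0}\mathcal K_s\subset\operatorname{span}[r_l]_{t_0}^s .$$
These residuals, and the columns of $V$, were all handed to agents of $J$ no later than commit $s$. If $s+1,\dots,s'$ is a window, all of them have been committed by $s'$. Thus
$$\operatorname{span}V+AP_{t_0}\mathcal K_s\subset\mathcal K_{s'},$$
and induction over the windows proves (4). ∎

It remains to see whether commits are effective. The vectors in (2) are residuals of a single sequence of estimates, and might be expected to duplicate one another. Generically they do not.

**Theorem 3 (Genericity and finite termination).** *Let $A$ have simple eigenvalues. For all $R_0$ outside a proper algebraic subset of $\mathbb R^{n\times p}$, and for every schedule, the first $n$ commits are effective and $x_n=x^*$.*

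One exceptional set serves for all schedules. The delays may therefore depend on the data, or be chosen by an adversary. Some hypothesis on $A$ is needed for $n$ commits to be effective, as $A=I$ shows. The proof adapts the Jacobian method for inverse eigenvalue problems on graphs [14].

*Proof of Theorem 3.* There are finitely many sequences $j_1,\dots,j_n$, so we may fix one.

An effective commit increases $\dim\mathcal K_t$, since $r_{t-1}\perp\mathcal K_{t-1}$. On the set where the first $t$ commits are effective, $r_0,\dots,r_t$ are thus rational functions of $R_0$ without poles. The next commit is effective where $v_{t+1}^Tr_t\ne0$. By induction, the set where the first $n$ commits are effective is the complement of an algebraic set. On it, $\mathcal K_n=\mathbb R^n$. It suffices to show that this set is nonempty.

Index matrices by $0,\dots,n-1$. Let $\tau(a)$ be the first commit of agent $j_a$ after $a$, which is the commit that returns $r_a$. Define a symmetric matrix $E$ by
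$$E_{a,\tau(a)-1}=E_{\tau(a)-1,a}=1\quad\text{whenever }a+1<\tau(a)\le n,$$
with all other entries zero. For $\delta\in\mathbb R^n$ and $\theta\in\mathbb R$, put
$$H=\operatorname{diag}(\delta)+\theta E,\qquad S=\big(\theta^{|a-c|}\big)_{a,c}.$$

At $\theta=0$, the eigenvalues of $S^{-1}H$ are the entries of $\delta$. Near $\theta=0$ and $\delta=(\lambda_1,\dots,\lambda_n)$ they are simple, hence smooth, and their Jacobian with respect to $\delta$ is the identity at that point. By the implicit function theorem, there are $\theta>0$ and $\delta$ for which $H$ and $S$ are positive definite and $S^{-1}H$ has the eigenvalues of $A$.

Write $H^{1/2}S^{-1}H^{1/2}=U^TAU$ with $U$ orthogonal. Let $\rho_a$ be $\theta^a$ times column $a$ of $UH^{1/2}$, and let $\rho_n=0$. Then $\rho_0,\dots,\rho_{n-1}$ is a basis of $\mathbb R^n$, and for $a,c<n$,
$$\rho_a^T\rho_c=\theta^{a+c}H_{ac},\qquad \rho_a^TA^{-1}\rho_c=\theta^{2\max(a,c)}. \tag{8}$$

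Let $\mathcal W_t=\{\rho_t,\dots,\rho_n\}^\perp$, which has dimension $t$. The first identity in (8) gives
$$\rho_a\in\mathcal W_{\tau(a)}\setminus\mathcal W_{\tau(a)-1}\quad\text{whenever }\tau(a)\le n. \tag{9}$$
The second gives $A^{-1}(\rho_t-\rho_0)\in\mathcal W_t$. Since also $\rho_t\perp\mathcal W_t$, it follows that if $r_0=\rho_0$, the minimizer of $f$ on $x_0+\mathcal W_t$ has residual $\rho_t$.

Take $R_0e_1=\rho_0$. If an agent $j\ne1$ first commits at $t\le n$, take $R_0e_j\in\mathcal W_t\setminus\mathcal W_{t-1}$. Choose any remaining columns arbitrarily. Using (9), induction on $t$ gives
$$v_t\in\mathcal W_t\setminus\mathcal W_{t-1},\qquad\mathcal K_t=\mathcal W_t,\qquad r_t=\rho_t .$$
In particular $v_t^Tr_{t-1}\ne0$ for all $t\le n$. ∎

## 4 Computational complexity

As in [1], we count scalar multiplications for dense $A$, so that a product costs $n^2$. Table 1 gives the cost of a commit, up to $O(n)$ terms. No $p\times p$ system is solved.

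*Table 1: Multiplications in one commit.*

| Line of Algorithm 1 | 3 | 4 | 5 | 6 | 7 | Total |
|---|---|---|---|---|---|---|
| Multiplications | $2np$ | $5np$ | $2np$ | $3np$ | $2np$ | $14np$ |

**Theorem 4 (Worst-case execution time).** *Let commits be executed in order of arrival by one additional thread, at one multiplication per unit time. Let the speeds of the agents vary arbitrarily, with sum at least $\nu$ at every instant. Under the hypotheses of Theorem 3, acCG finds $x^*$ within time*
$$\frac{(n+p)n^2}{\nu}+14n^2p+O(n^2)$$
*after initialization.*

*Proof.* The additional thread is busy during $n$ commits. Whenever it is idle, every agent is multiplying. At most $n+p$ products are begun. ∎

For constant speeds $\nu_j$, the leading term for cCG is $n^3/(p\min_j\nu_j)$. Theorem 4 replaces the denominator by $\sum_j\nu_j$. With unit speeds and $p^2\ll n$, it recovers the leading term $n^3/p$ of [1].

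There is also a gain when the agents are equally fast on average.

**Corollary 5 (Gain under random delays).** *Let the products take independent exponential times of mean one, and neglect all other costs. The expected time until (3) guarantees the error reduction $2\varrho(\kappa)^k$ is at most*
$$(k+1)\,\frac{1+\sqrt{\pi p/2}}{p}.$$
*The expected time for $k$ iterations of cCG is $k(1+\frac12+\dots+\frac1p)$.*

*Proof.* The commits form a Poisson process of rate $p$, with independent uniform labels $j_t$. A chain ending at $s$ can be extended as soon as a label repeats in $j_s,j_{s+1},\dots$. For $i\le p$, more than $i$ further commits are needed with probability
$$\prod_{l=1}^i(1-l/p)\le e^{-i^2/(2p)},$$
and more than $p$ are never needed. Summing over $i\ge0$ bounds the expected number by $1+\sqrt{\pi p/2}$. Depth $k+1$ suffices in (3). An iteration of cCG takes the maximum of $p$ independent exponential times. ∎

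The guaranteed rate per unit time thus improves by a factor of order $\sqrt p\,\log p$.

## 5 What a schedule can deliver

We now consider methods other than acCG. Fix the first $t$ commits, and write $g_i=R_0e_i$ and $L=L_t$. In a *linear scheme*, the vector multiplied for commit $s$ is any combination of the vectors available when that product begins:
$$v_s=\sum_{i=1}^pB_{si}\,g_i+\sum_{s'\prec s}C_{ss'}\,Av_{s'} .$$
The coefficients may depend on anything, including $A$ and the future of the schedule. Set $C_{ss'}=0$ unless $s'\prec s$, and let $b_i$ be column $i$ of $B$. Then $C^L=0$, and repeated substitution gives
$$v_s=\sum_{i=1}^p\sum_{h=0}^{L-1}(C^hb_i)_s\,A^hg_i. \tag{10}$$

**Theorem 6 (Optimality of the rate).** *For every schedule, every $t$ and every $\kappa>1$, there are a system with condition number $\kappa$ and a full-rank $R_0$ with the following property. For every linear scheme and every $x\in x_0+\operatorname{span}R_0+\operatorname{span}[Av_s]_1^t$,*
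$$\|x-x^*\|_A\ge\varrho(\kappa)^{L+1}\|x_0-x^*\|_A .$$

*Proof.* This is the depth argument of [9, 10]. Let $A$ be the direct sum of $p$ copies of the matrix in the last point of Theorem 1, with $k=L+1$. Let $g_i$ be the corresponding initial residual, placed in the $i$-th copy. By (10), the component of $x-x_0$ in the first copy lies in $\operatorname{span}[A^hg_1]_0^L$. The error in that copy is at least the error of $L+1$ CG steps. ∎

Theorem 6 concerns the worst case, and it leaves a finer question. Bound (3) does not exploit gaps inside the spectrum, and (4) is governed by the slowest active agent. How many Krylov vectors of each $g_i$ can a schedule supply?

Let $m_j$ be the largest size of a union of $j$ chains in $(\{1,\dots,t\},\prec)$, and put $\mu_j=m_j-m_{j-1}$, with $m_0=0$. We call $(\mu_1,\dots,\mu_p)$ the *shape* of the schedule. It satisfies $\mu_1=L$ and $\sum_j\mu_j=t$.

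The shape is the Greene–Kleitman partition of the order. We use two published facts, valid for every finite partial order.

- The sequence $\mu_j$ is nonincreasing (Greene [15]).
- If the entries $C_{ss'}$ with $s'\prec s$ are algebraically independent and the others vanish, then the Jordan blocks of $C$ have as sizes the nonzero $\mu_j$ (Gansner and Saks; see [16]).

The second part of the next theorem borrows the idea of random linear network coding [17].

**Theorem 7 (The shape is the limit).**

1. *Suppose that the vectors $A^hg_i$, $0\le h\le t$, $1\le i\le p$, are linearly independent. Suppose that, along some sequence of linear schemes, the distance from $A^hg_i$ to $\operatorname{span}[v_s]_1^t$ tends to zero for all $i$ and all $h<k_i$. Then any $j$ of the numbers $k_i$ have sum at most $\mu_1+\dots+\mu_j$.*

2. *Let each agent multiply a combination of $\eta g_1,\eta^2g_2,\dots,\eta^pg_p$ and of all products committed so far. Let the coefficients be independent standard Gaussian variables that do not depend on $\eta$. Almost surely, for every schedule, $t$, $A$ and $R_0$,*
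$$\operatorname{dist}\big(A^hg_i,\ \operatorname{span}[v_s]_1^t\big)=O(\eta)\quad\text{as }\eta\to0,\qquad 1\le i\le p,\quad 0\le h<\mu_i .$$

Thus a single rule, with no knowledge of the delays, meets all $p$ bounds of the first part at every commit.

*Proof.* For $I\subset\{1,\dots,p\}$, let $\mathcal Z_I\subset\mathbb R^t$ be the span of all $C^hb_i$ with $i\in I$ and $h\ge0$. Specializing entries cannot increase a rank. The Gansner–Saks theorem therefore gives, for every admissible $C$,
$$\operatorname{rank}C^h\le\sum_i\max(\mu_i-h,0).$$
If $|I|=j$, separate the powers $h<\mu_j$ from the others to obtain
$$\dim\mathcal Z_I\le j\mu_j+\operatorname{rank}C^{\mu_j}\le m_j. \tag{11}$$

**• [Upper bound.]** It suffices to treat $k_i\le t+1$, since the conclusion then excludes $k_i=t+1$, and hence any larger value. In the basis $A^hg_i$, project onto the coordinates with $i\in I$. By (10), the projection of $\operatorname{span}[v_s]_1^t$ has dimension $\dim\mathcal Z_I$. Far enough along the sequence, it contains $\sum_{i\in I}k_i$ independent vectors, because independence is an open condition. Now apply (11).

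**• [Attainment.]** There are countably many finite schedules, so fix one. The Gaussian coefficients form matrices $B$ and $C$, and (10) holds with $\eta^ig_i$ in place of $g_i$. Almost surely, $C$ has Jordan blocks of sizes $\mu_j$.

Write $\mathcal Z_i=\mathcal Z_{\{1,\dots,i\}}$ and $\mathcal Z_0=\{0\}$. If $b_1,\dots,b_p$ generate the Jordan blocks in decreasing order of size, then $\dim\mathcal Z_i=m_i$ for all $i$. By (11) these ranks are maximal, so they are attained for almost every $B$.

On the quotient $\mathcal Z_i/\mathcal Z_{i-1}$, of dimension $\mu_i$, the map $C$ is nilpotent with cyclic vector $b_i$. Hence $b_i,\dots,C^{\mu_i-1}b_i$ form a basis of the quotient, and higher powers vanish there. For each $h<\mu_i$, we can therefore find $\xi\perp\mathcal Z_{i-1}$ with $\xi^TC^hb_i=1$ and $\xi^TC^lb_i=0$ for all $l\ne h$. This vector does not depend on $\eta$, and (10) gives
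$$\eta^{-i}\sum_s\xi_sv_s=A^hg_i+\sum_{i'>i}\eta^{i'-i}\sum_l(\xi^TC^lb_{i'})A^lg_{i'}=A^hg_i+O(\eta).\qquad∎$$

**Corollary 8 (No loss against hindsight).** *Let $x_t^\eta$ minimize $f$ on $x_0+\operatorname{span}[v_s]_1^t$ in the scheme of Theorem 7. Suppose that the first $t$ commits contain $k$ sets of $j$ pairwise incomparable commits, each set entirely preceding the next. Then, almost surely,*
$$\limsup_{\eta\to0}f(x_t^\eta)\le\min\{f(x):x\in x_0+\operatorname{span}\{A^hg_i:\ h<k,\ i\le j\}\}.$$

*Proof.* Take $j-1$ chains that cover $m_{j-1}$ commits. They miss at least one commit in each of the $k$ sets, and one missed commit from each set forms a further chain. Hence $\mu_j\ge k$. By Theorem 7, every point of the affine space on the right is a limit of points available to $x_t^\eta$. ∎

In the limit, the scheme thus matches every synchronous run of cCG on $g_1,\dots,g_j$ that could have been fitted into the schedule afterwards, for all $j$ at once. For $j=1$, it matches the actual error of $L$ CG steps on the given matrix.

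The passage to the limit cannot be dropped. To hold $g_1$ exactly after the first commit, whichever agent makes it, a rule that does not know the schedule must start every agent on a multiple of $g_1$. If each agent then commits once, it has gained one direction, whereas the shape is $(1,\dots,1)$.

## 6 Concluding Remarks

The barriers of cCG can be removed. The resulting method keeps short recurrences and attains the optimal worst-case rate for every pattern of delays. Generically, it uses every product and ends after $n$ of them.

The results have three limitations. They concern exact arithmetic, and no numerical experiments are reported. Commits are serialized, which for dense matrices is harmless only when $p^2\ll n$. Finally, the scheme of Theorem 7 stores all products and needs a small parameter, so it describes what is attainable and is not a practical solver. Whether the full shape can be exploited with short, well-conditioned recurrences remains open.
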